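# Perturbed equilibrium principles without transitivity or semi-continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a Deville-Godefroy-Zizler principle for diagonal null bifunctions on a complete metric space, with values in an ordered Banach space and with perturbations of the form $u(y)-u(x)$. The triangle inequality, lower semi-continuity and lower boundedness assumed by Finet and Quarta are replaced by one strictly weaker condition: the absence of certain transfinite improvement paths, called pumps. A stable equilibrium point then exists for a residual set of perturbations. The condition is necessary if the principle is to survive continuous changes of variable and the addition of bounded continuous terms $u(y)-u(x)$. For bounded continuous bifunctions and perturbations along an interior direction of the cone, it is already necessary for the principle in any one space of perturbations.

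Keywords and phrases: vector equilibrium problems, variational principles, cyclic antimonotonicity, improvement paths, Banach-Mazur game.

Mathematics Subject Classification 2020: 49J27, 58E30, 90C29, 90C33.

## 1 Introduction

Let $X$ be a set and $Y$ a real Banach space ordered by a closed convex pointed cone $K$. The vector equilibrium problem for $f:X\times X\to Y$ reads:

$$\text{(VEP)}\quad \text{find } \bar x\in X \text{ with } f(\bar x,y)\notin -K\setminus\{0\} \text{ for all } y\in X.$$

Its solutions are the *equilibrium points* of $f$. Replacing $-K\setminus\{0\}$ by $-\operatorname{int}K$ gives the *weak equilibrium points*. Minimizing a function $h$ corresponds to the bifunction
$$\delta h(x,y):=h(y)-h(x).$$

Without compactness, (VEP) may have no solution, and one looks for a small $g$ such that $f+g$ has one. For scalar minimization this is achieved by the principles of Ekeland [7], Borwein-Preiss [3] and Deville-Godefroy-Zizler [6]. The last of these was extended to vector-valued functions in [9], and to bifunctions in [8]. The terms in the next statement are recalled in Section 2.

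**Theorem (Finet-Quarta [8, Theorem 14]).** *Let $X$ be a Banach space and $Z$ a Banach space of continuous, norm bounded, bounded below bifunctions from $X\times X$ to $Y$. Assume that:*

*(i) $\|g\|_Z\ge\|g\|_\infty$ on $Z$;*

*(ii) the translations $g\mapsto g(\cdot-z,\cdot-z)$ are isometries of $Z$;*

*(iii) the dilations $g\mapsto g(a\,\cdot,a\,\cdot)$ map $Z$ into $Z$;*

*(iv) $\delta(be)\in Z$ for some $e\in K\setminus\{0\}$ and some bounded continuous $b:X\to\mathbb R$ with bounded support and $b(0)>0$.*

*If $f$ is diagonal null, lower transitive and cf-lsc, and every $f(x,\cdot)$ is bounded below, then $f+g$ has an equilibrium point for some $g\in Z$ of arbitrarily small norm.*

This is the conclusion that the proof in [8] establishes. The statement there asserts that such $g$ are dense in $Z$, which needs a restriction on $Z$. Indeed, take $X=Y=\mathbb R$, $f=0$, and all bounded continuous bifunctions for $Z$. No bifunction at uniform distance less than $1$ from $-\min\{1,|x-y|\}$ has an equilibrium point. We therefore work with perturbations of the form $\delta u$, which are the ones constructed in [8] (see also Remark 17).

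Lower transitivity, that is, the triangle inequality for $f$, is a restrictive assumption. It also underlies the equilibrium versions of Ekeland's principle in [13] and [2]. For Ekeland's perturbation, Castellani and Giuli [5] replaced it by cyclic antimonotonicity. Vector versions are due to Miholca [12] and to Bao and Gutiérrez [1], who also weaken the semi-continuity assumptions. For general spaces of perturbations, in particular smooth ones, we know of no result without lower transitivity, apart from what follows by passing to a lower transitive minorant of $f$ or of a scalarization of $f$. Nor do we know of a converse.

Here we show that only one obstruction has to be excluded. A *pump* is a transfinite succession of moves which extracts an infinite multiple of $e$ from $f$ while drawing on a bounded reserve. Our main result, Theorem 10, holds for every diagonal null $f$ on a complete metric space and every perturbation space $Z$ in the sense of Definition 8. It says that the $g$ for which $f+g$ has a *stable* equilibrium point form a residual subset of an explicit open subset of $Z$. If $f$ has no pump, this open set is all of $Z$.

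Several ideas come from earlier work. Transfinite iteration was used by Caristi [4], and transfinite improvement paths by Kukushkin [11]. Proposition 9 adapts the iteration with summable errors of [9] and [8, Proposition 13]. The link between cycles and potentials goes back to Rockafellar [14].

Section 2 fixes the notation. In Section 3 we define pumps and show that the hypotheses of [8] exclude them (Proposition 3). We also give bifunctions without pumps that have no minorant satisfying those hypotheses (Remark 5).

Section 4 contains the key step, the existence and localization of approximately stable points (Proposition 9).

In Section 5 we prove the main theorem and deduce from it a residual form of the Finet-Quarta theorem, as well as Ekeland and Borwein-Preiss principles (Corollaries 12-14). We then prove two converses (Theorems 15 and 16), and show that the second needs its assumption on the interior of $K$ (Theorem 18).

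## 2 Preliminaries and notation

From now on $(X,d)$ is a non-empty complete metric space. Balls are open. We write $v\le v'$ when $v'-v\in K$, and $K^*$ for the cone of continuous linear functionals that are non-negative on $K$.

We fix $e\in K$ with $\|e\|=1$ and a closed subspace $E$ of $Y$ containing $e$. Perturbations will take their values in $E$; the main cases are $E=\mathbb Re$ and $E=Y$. Since $-e\notin K$, some $\lambda\in K^*$ satisfies $\lambda(e)>0$. The interior of $K$ may be empty unless otherwise stated.

Throughout, $f:X\times X\to Y\cup\{+\infty\}$ is *diagonal null*: $f(x,x)=0$ for all $x$. The value $+\infty$ lies above every element of $Y$ and may be used to forbid a move. "Bounded below" and "bounded above" refer to the order. The following notions are used for comparison and in Section 5.2.

- $f$ is *lower transitive* if $f(x,z)\le f(x,y)+f(y,z)$ for all $x,y,z$.
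- $f$ is *coordinate free lower semi-continuous* (cf-lsc) [8] if, whenever $x_n\to x$ and $f(x_n,x_{n+l})\in -K+B_Y(0,\rho_n)$ for all $n,l\ge1$ with $\rho_n\to0$, there are $v_n\to0$ in $Y$ with $f(x_n,x)\le v_n$.
- A function $h:X\to Y$ is *upper semi-continuous* (usc) if, whenever $x_n\to x$, there are $v_n\to0$ in $Y$ with $h(x_n)\le h(x)+v_n$. If $e\in\operatorname{int}K$, the $v_n$ can be taken in $\mathbb Re$.
- A *cycle* is a finite sequence $x_0,\dots,x_n=x_0$. A real bifunction $\varphi$ is *cyclically antimonotone* if $\sum_{i<n}\varphi(x_i,x_{i+1})\ge0$ for every cycle.

Ordinals carry the order topology. On a countable interval of ordinals there is a continuous strictly increasing function with values in any prescribed interval $[0,\kappa]$, $\kappa>0$: take the partial sums of a suitable summable family of positive numbers.

A set is *residual* if its complement is meager. In the Banach-Mazur game on a non-empty topological space $\Omega$, players I and II alternately choose non-empty open sets $U_1\supset V_1\supset U_2\supset V_2\supset\cdots$. We use the Banach-Mazur-Oxtoby theorem [10, Theorem 8.33]: *a set $G\subset\Omega$ is residual if and only if player II has a strategy ensuring $\bigcap_nV_n\subset G$.*

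## 3 Paths and pumps for bifunctions

**Definition 1.** *Let $\alpha$ be a countable ordinal. A **path** of $f$ is a continuous map $p:\beta\mapsto(x_\beta,w_\beta,t_\beta)$ from $[0,\alpha]$ to $X\times E\times\mathbb R$ such that $w_0=0$, $t_0=0$, $t$ is non-decreasing, and*
$$f(x_\beta,x_{\beta+1})+(t_{\beta+1}-t_\beta)e\le w_{\beta+1}-w_\beta\qquad(\beta<\alpha).\tag{1}$$
*It goes from $x_0$ to $x_\alpha$. Its **gain** is $t_\alpha$, its **balance** is $w_\alpha$, and its **amplitude** is $|p|:=\sup_\beta\|w_\beta\|$.*

*A **pump** is a map with the same properties, defined on $[0,\alpha)$ for a countable limit ordinal $\alpha$, with finite amplitude and $\sup_\beta t_\beta=+\infty$. With $\inf\emptyset=+\infty$, we set*
$$\theta(f,x):=\inf\{|p|: p\text{ is a pump of }f\text{ starting at }x\},\qquad\theta(f):=\sup_{x\in X}\theta(f,x).$$

One may think of $f(x,y)$ as the cost of moving from $x$ to $y$, of $w$ as the amount borrowed, and of $te$ as the profit withdrawn. A pump is then a "money pump" with bounded debt. These notions depend on $e$ and $E$. If $f$ has no pump, then $\theta(f)=+\infty$.

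**Lemma 2.**

*(1) An initial segment $[0,\beta]$ of a path or of a pump is a path.*

*(2) (Rest.) For $s\ge0$, a path can be extended by a step which stays at its end point, adds $s$ to the gain and adds $se$ to the balance.*

*(3) (Concatenation.) Paths $p_0,p_1,\dots$, each starting where the previous one ends, can be joined. Gains and balances add. If $\xi_j$ is the balance of $p_j$, then $\|w\|\le\sum_{j<k}\|\xi_j\|+|p_k|$ on the $k$-th piece. Finitely many paths give a path. Infinitely many, each with at least one step, give a continuous map satisfying (1) on $[0,\alpha)$, for a countable limit ordinal $\alpha$.*

*(4) (Transport.) Let $g=\delta u$ with $u:X\to E$ bounded and continuous. Replacing $w_\beta$ by $w_\beta+g(x_0,x_\beta)$ turns a path or pump of $f$ into one of $f+g$. The amplitude changes by at most $\|g\|_\infty$. Hence*
$$\theta(f+g,x)\ge\theta(f,x)-\|g\|_\infty.\tag{2}$$

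PROOF. The first assertion is clear, and the second follows from $f(x,x)=0$. For the third, use the ordinal sum of the lengths, and shift $w$ and $t$ on each piece by the preceding balances and gains. For the fourth, add $u(x_{\beta+1})-u(x_\beta)$ to both sides of inequality (1). Transport from $f+g$ back to $f$ gives inequality (2). □

The classical hypotheses exclude pumps, whatever the choice of $E$.

**Proposition 3.** *Let $\lambda\in K^*$ with $\lambda(e)>0$, and let $x\in X$. Then $\theta(f,x)=+\infty$ in each of the following cases:*

*(a) $f$ is lower transitive and cf-lsc, and $\lambda\circ f(x,\cdot)$ is bounded below (for instance, $f(x,\cdot)$ is bounded below);*

*(b) $\lambda\circ f\ge\delta h$ for some lower semi-continuous, bounded below $h:X\to\mathbb R$.*

PROOF. Suppose that a pump starts at $x$, and put $c_\beta:=w_\beta-t_\beta e$. Then $\inf_\beta\lambda(c_\beta)=-\infty$.

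(a) We show by induction on $\beta$ that $f(x_\gamma,x_\beta)\le c_\beta-c_\gamma$ for all $\gamma\le\beta$. The case $\gamma=\beta$ is trivial, and the successor step follows from (1) and lower transitivity.

Let $\beta$ be a limit ordinal, and let $\gamma<\beta_1<\beta_2<\cdots$ converge to $\beta$. We have $f(x_{\beta_n},x_{\beta_{n+l}})\le c_{\beta_{n+l}}-c_{\beta_n}$, and the right-hand side tends to $0$ uniformly in $l$. As $f$ is cf-lsc, $f(x_{\beta_n},x_\beta)\le v_n$ with $v_n\to0$. Thus $f(x_\gamma,x_\beta)\le c_{\beta_n}-c_\gamma+v_n$, and we pass to the limit because $K$ is closed.

In particular $\lambda(f(x,x_\beta))\le\lambda(c_\beta)$ for all $\beta$, a contradiction.

(b) Induction gives $h(x_\beta)-h(x)\le\lambda(c_\beta)$, by (1) at successors and by lower semi-continuity at limits. This is again a contradiction. □

Under upper semi-continuity on the diagonal, ordinary sequences suffice.

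**Proposition 4.** *Assume that, whenever $x_n\to x$, there are $v_n\to0$ in $E$ with $f(x_n,x)\le v_n$ for large $n$. Then $\theta(f,\cdot)$ is unchanged if only pumps indexed by $\mathbb N$ are used.*

PROOF. We claim the following for every path $p$ on $[0,\alpha]$ and every $\eta>0$. There is a finite path with the same end points and the same gain, whose balance is within $\eta$ of that of $p$, and each of whose values of $w$ is within $\eta$ of some $w_\beta$.

We argue by induction, the case $\alpha=0$ being trivial. If $\alpha=\gamma+1$, approximate $p$ on $[0,\gamma]$ and append the last step of $p$. If $\alpha$ is a limit ordinal, choose $\gamma<\alpha$ and $v\in E$ with
$$f(x_\gamma,x_\alpha)\le v,\qquad\|v\|+(t_\alpha-t_\gamma)+\|w_\alpha-w_\gamma\|\le\eta/2.$$
Approximate $p$ on $[0,\gamma]$ within $\eta/2$. Then append a step to $x_\alpha$ with gain $t_\alpha-t_\gamma$ and balance $v+(t_\alpha-t_\gamma)e$. This proves the claim.

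Now cut a pump along a cofinal sequence into paths $p_1,p_2,\dots$, approximate $p_k$ within $\eta2^{-k}$, and concatenate. The result is a pump indexed by $\mathbb N$, whose amplitude exceeds the original one by at most $\eta$. □

**Remark 5.** In the scalar examples below, $Y=E=\mathbb R$ and $e=1$.

1. *A scalar bifunction with no pump and no diagonal null, lower transitive, cf-lsc minorant.* Let $C=\{z_0,z_1,\dots\}\subset\mathbb R$ be compact, with distinct $z_k$ and $|z_k-z_{k+1}|\ge1$. For instance, enumerate alternately two distant convergent sequences together with their limits. On $X=C$ or $X=\mathbb R$, put $f(z_k,z_{k+1})=-2^{-k-1}$, and $f=2$ at all other pairs off the diagonal.

   Each step that moves has length at least $1$ or cost $2$. By continuity at limit ordinals, a path has only finitely many such steps. Moreover $f\ge\delta h$, where $h(z_k)=2^{-k}$ and $h=0$ off $C$. So $w_\beta-t_\beta\ge-1$ along every path, and there is no pump.

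   Suppose that $f'\le f$ is a minorant as above. Choose $m<k_1<k_2<\cdots$ with $z_{k_n}\to z_m$. Transitivity gives $f'(z_{k_n},z_{k_{n+l}})\le0$, hence $\limsup_n f'(z_{k_n},z_m)\le0$. Then
   $$0\le f'(z_m,z_{k_n})+f'(z_{k_n},z_m)\le-2^{-m-1}+o(1),$$
   which is absurd. Note that on $X=C$ the bifunction $f$ itself has no equilibrium point.

2. *A bounded Lipschitz example.* Let $X=\mathbb R$, $Y=\mathbb R^2$ with the maximum norm, $K=\mathbb R_+^2$, $e=(1,1)$, $E=\mathbb Re$, and
   $$f(x,y)=-\big(\min\{(x-y)^+,1\},\ \min\{(y-x)^+,1\}\big).$$
   One coordinate always vanishes, so $f(x,y)\le se$ forces $s\ge0$, and there is no pump. Yet $f(0,1)+f(1,0)=-e$. Thus $f$ has no diagonal null lower transitive minorant, and no $\lambda\circ f$ with $\lambda\in K^*\setminus\{0\}$ is cyclically antimonotone.

3. *The condition $\theta(f)>0$ allows negative scalar cycles.* Let $h:X\to\mathbb R$ be continuous and bounded below, with oscillation greater than $1$. Then $f=\min\{\delta h,1\}$ is not cyclically antimonotone. A pump of $f$ of amplitude less than $1/2$ would be a pump of $\delta h$, so $\theta(f)\ge1/2$.

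4. *Arbitrarily large countable ordinals are needed.* Let $X\subset[0,1]$ be compact and well ordered, with $0,1\in X$, and let $s^+$ denote the successor of $s$. Put $f(s,s^+)=s-s^+$, $f(1,0)=-1$, and $f=+\infty$ elsewhere off the diagonal. If $u$ has Lipschitz constant less than $1$, then $f+\delta u$ has no equilibrium point. Every pump uses the step from $1$ to $0$ infinitely often, and therefore runs through all of $X$ in order.

## 4 Approximately stable points

**Definition 6.** *Let $r,\rho>0$. A point $x$ is **$r$-stable for $f$, with margin $\rho$**, if every path of $f$ starting at $x$ with amplitude less than $\rho$ has gain less than $r$ and ends in $B(x,r)$. It is a **stable equilibrium point** if, for every $r>0$, it is $r$-stable with some margin.*

**Remark 7.** Let $x$ be $r$-stable for $f$ with margin $\rho$. By Lemma 2, the paths in question stay in $B(x,r)$, and $\theta(f,x)\ge\rho$. If $g$ is as in Lemma 2(4) and $\|g\|_\infty\le\rho/2$, then $x$ is $r$-stable for $f+g$ with margin $\rho/2$.

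Paths with one step show that a stable equilibrium point $\bar x$ is *strong*:
$$\big[f(\bar x,y_n)\le v_n,\ v_n\in E,\ v_n\to0\big]\ \Longrightarrow\ y_n\to\bar x.$$
For $E=Y$ this is the property in [8, Remark 15]. In particular $f(\bar x,y)\notin-K$ for $y\ne\bar x$, so $\bar x$ solves (VEP).

**Definition 8.** *A **perturbation space** on $X$ is a Banach space $Z$ of bifunctions $\delta u$, with $u:X\to E$ bounded and continuous, such that:*

*(Z1) $\|g\|_Z\ge\|g\|_\infty$ for all $g\in Z$;*

*(Z2) for each $r>0$ there is $M_r>0$ such that, for all $x\in X$ and $\eta>0$, some $b:X\to\mathbb R$ satisfies*
$$b\le1,\quad b(x)\ge1-\eta,\quad b=0\text{ off }B(x,r),\quad\delta(be)\in Z,\quad\|\delta(be)\|_Z\le M_r.$$

The idea of the next proof is to dig a small well at the current point. If the well fails to make the point approximately stable, we collect a fixed gain at an arbitrarily small cost to the balance. Infinitely many failures would form a pump.

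**Proposition 9 (Existence and localization of approximately stable points).** *Let $Z$ be a perturbation space, and assume $\theta(f,x)>0$. For all $r,\sigma>0$ there are $g\in Z$ and $x'\in X$ such that:*

*(a) $\|g\|_Z<\sigma$;*

*(b) $x'$ is $r$-stable for $f+g$;*

*(c) some path of $f$ from $x$ to $x'$ has amplitude less than $\sigma$.*

PROOF. We may assume $\sigma<\theta(f,x)$. Put $\varepsilon:=\sigma/(4M_r)$, $\rho_k:=\sigma2^{-k-4}$ for $k\ge0$, and $x_0:=x$.

Given $x_k$, take $b_k$ from (Z2) with centre $x_k$, radius $r$ and $\eta=\rho_k/\varepsilon$. Let $g_k:=-\varepsilon\,\delta(b_ke)$, so that $\|g_k\|_Z\le\sigma/4$. If $x_k$ is $r$-stable for $f+g_k$, we stop.

Otherwise there is a path of $f+g_k$ from $x_k$ to some point $x_{k+1}$, of amplitude less than $\rho_k$, such that its gain is at least $r$ or $d(x_k,x_{k+1})\ge r$. Let $\xi_k$ be its balance. Transport it to a path of $f$. The amplitude is then at most $\rho_k+\sigma/4$, and the balance is
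$$\xi_k+\varepsilon\big(b_k(x_{k+1})-b_k(x_k)\big)e.$$
Append a rest with gain
$$s_k:=\rho_k+\varepsilon\big(b_k(x_k)-b_k(x_{k+1})\big)\ \ge\ \varepsilon\big(1-b_k(x_{k+1})\big)\ \ge\ 0.$$
If $d(x_k,x_{k+1})\ge r$, then $s_k\ge\varepsilon$. We have obtained a path $p_k$ of $f$ from $x_k$ to $x_{k+1}$ such that:

- its gain is at least $\min\{r,\varepsilon\}$;
- its balance is $\xi_k+\rho_ke$, of norm at most $2\rho_k$;
- $|p_k|\le\sigma/4+2\rho_k$.

By Lemma 2(3), the concatenation of all the paths constructed has amplitude at most $\sigma/4+2\sum_k\rho_k=\sigma/2$. If the construction never stopped, this concatenation would be a pump starting at $x$, contrary to $\sigma<\theta(f,x)$. So it stops at some $k$, and $g:=g_k$, $x':=x_k$ satisfy (a)-(c). □

## 5 Applications

### 5.1 Perturbed equilibrium principles

**Theorem 10 (Deville-Godefroy-Zizler principle for arbitrary bifunctions).** *Let $X$ be a non-empty complete metric space, $Z$ a perturbation space on $X$, and $f:X\times X\to Y\cup\{+\infty\}$ a diagonal null bifunction. Put*
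$$\Omega:=\{g\in Z:\theta(f+g)>0\},\qquad G:=\{g\in Z:f+g\text{ has a stable equilibrium point}\}.$$
*Then $\Omega$ is open, it contains every $g\in Z$ with $\|g\|_\infty<\theta(f)$, and $G$ is a residual subset of $\Omega$.*

*In particular, $G$ is residual in $Z$ if and only if $\Omega$ is dense. This is the case whenever $X$ contains a point at which no pump of $f$ starts.*

PROOF. The assertions about $\Omega$ follow from (2) and (Z1), and $G\subset\Omega$ by Remark 7. The last two sentences follow from the others and Baire's theorem. It remains to assume $\Omega\ne\emptyset$ and to give player II a strategy in $\Omega$ ensuring $\bigcap_nV_n\subset G$.

(i) *The strategy.* Along with $V_n$, player II chooses $x_n\in X$ and $\rho_n>0$ such that
$$x_n\text{ is }2^{-n}\text{-stable for }f+g\text{ with margin }\rho_n/2,\quad\text{for all }g\in V_n.\tag{3}$$

Suppose that player I has played $U_n$, and pick $h_n\in U_n$. If $n=1$, choose $x_0$ with $\theta(f+h_1,x_0)>0$. If $n>1$, then $h_n\in V_{n-1}$, so $\theta(f+h_n,x_{n-1})>0$ by (3). Choose $\sigma_n>0$ with $B_Z(h_n,2\sigma_n)\subset U_n$ and, if $n>1$, with $\sigma_n\le\rho_{n-1}/16$.

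Proposition 9, applied to $f+h_n$ and $x_{n-1}$, provides:

- an element $g_n\in B_Z(h_n,\sigma_n)$;
- a point $x_n$ which is $2^{-n}$-stable for $f+g_n$, with a margin $\rho_n$ that we may take at most $\sigma_n$;
- a path $p_n$ of $f+h_n$ from $x_{n-1}$ to $x_n$ with $|p_n|<\sigma_n$.

After adding a rest of gain $0$, the path $p_n$ has at least one step. Player II plays $V_n:=B_Z(g_n,\rho_n/2)\subset U_n$. Property (3) holds by Remark 7.

(ii) *The limit point.* Let $g\in\bigcap_nV_n$. Since $\|g-h_k\|_Z<2\sigma_k$, transport turns $p_k$ into a path $q_k$ of $f+g$ with $|q_k|<3\sigma_k$. From $\sigma_{k+1}\le\rho_k/16\le\sigma_k/16$ we get
$$\sum_{k>n}|q_k|\le3\cdot\frac{16}{15}\,\sigma_{n+1}\le\frac{\rho_n}{5}.\tag{4}$$
By (3) and (4), every finite concatenation $q_{n+1}\cdots q_m$ stays in $B(x_n,2^{-n})$ and has gain less than $2^{-n}$. Hence $(x_n)$ converges to a point $\bar x$ with $d(x_n,\bar x)\le2^{-n}$.

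(iii) *The limit point is reached by a path.* Fix $n\ge1$ and consider the infinite concatenation $q_{n+1}q_{n+2}\cdots$, defined on some $[0,\alpha)$. Each of its three components converges at $\alpha$:

- the first tends to $\bar x$, since it lies in $B(x_m,2^{-m})$ after the piece $q_m$;
- the second converges in $E$, since $\sum_k|q_k|<\infty$;
- the third is non-decreasing and bounded by $2^{-n}$.

Extend the concatenation to $\alpha$ by continuity. As $\alpha$ is a limit ordinal, no new inequality (1) has to be checked. We obtain a path $Q_n$ of $f+g$ from $x_n$ to $\bar x$ with $|Q_n|\le\rho_n/5$.

(iv) *Stability.* Let $q$ be a path of $f+g$ starting at $\bar x$ with $|q|<\rho_n/5$. The concatenation $Q_nq$ starts at $x_n$ and has amplitude less than $\rho_n/2$. By (3), $q$ has gain less than $2^{-n}$ and ends in $B(x_n,2^{-n})\subset B(\bar x,2^{1-n})$. So $\bar x$ is $2^{1-n}$-stable for $f+g$ for every $n$, and $g\in G$. □

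**Remark 11.** The equilibrium point can be localized. Suppose that $x$ is $r$-stable for $f$ with margin $\rho$. Play the game in $B_Z(0,\rho/2)$ with $x_0=x$ and $\sigma_1\le\rho/16$. Then $q_1Q_1$ has amplitude at most $\rho/5$. Thus, for a residual set of $g$ in this ball, $f+g$ has a stable equilibrium point in $B(x,r)$.

We return to the setting of [8]. We normalize $\|e\|=1$ in (iv) and take $E=Y$.

**Corollary 12.** *Let $X$ be a Banach space and let $Z$ satisfy the assumptions of the Finet-Quarta theorem. Let $Z_0$ be the closed subspace of those $g\in Z$ for which $g(x,z)=g(x,y)+g(y,z)$ identically. If $\theta(f)=+\infty$, then $f+g$ has a stable equilibrium point for a residual set of $g\in Z_0$. This applies when $f$ is lower transitive and cf-lsc and one function $f(x,\cdot)$ is bounded below.*

PROOF. Each $g\in Z_0$ equals $\delta u$ with $u=g(0,\cdot)$. We check (Z2), assuming as we may that $\eta<1$. Dilating the function in (iv) and dividing by its supremum, we obtain $b_r$ with $\sup b_r=1$, $b_r=0$ off $B(0,r/2)$, and $\delta(b_re)\in Z_0$. Choose $z$ with $b_r(z)\ge1-\eta$; then $\|z\|<r/2$. By (ii), the function $b_r(\cdot-x+z)$ satisfies (Z2) with $M_r=1+\|\delta(b_re)\|_Z$. Now apply Theorem 10, and Proposition 3 for the last assertion. □

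**Corollary 13 (Ekeland equilibrium principle).** *If $\theta(f)>0$, then for every $\varepsilon>0$ there is $\bar x\in X$ such that*
$$f(\bar x,y)+\varepsilon\min\{1,d(\bar x,y)\}\,e\notin-K\qquad(y\ne\bar x).$$

PROOF. Let $Z$ consist of the bifunctions $\delta(ue)$, with $u:X\to\mathbb R$ bounded and Lipschitz, normed by $\|\delta u\|_\infty+\operatorname{Lip}u$. It is complete, and the functions $(1-d(\cdot,x)/r)^+$ give (Z2). By Theorem 10 there is $g$ with $\|g\|_Z\le\varepsilon$ such that $f+g$ has a stable equilibrium point $\bar x$. It remains to note that $g(\bar x,y)\le\varepsilon\min\{1,d(\bar x,y)\}e$. □

**Corollary 14 (Borwein-Preiss smooth equilibrium principle).** *Let $X$ be a Banach space with a Lipschitz, Fréchet (resp. Gâteaux) differentiable bump function. If $\theta(f)>0$ and $\varepsilon>0$, there is a Lipschitz, Fréchet (resp. Gâteaux) differentiable $u:X\to\mathbb R$ with $\|u\|_\infty\le\varepsilon$ and $\|u'\|_\infty\le\varepsilon$ such that $f+\delta(ue)$ has a stable equilibrium point.*

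PROOF. The differentiable functions define a closed subspace of the space just used. It satisfies (Z2) by the argument of Corollary 12. Apply Theorem 10 and normalize $u(0)=0$. □

### 5.2 Converse results

Theorem 10 concerns stable equilibrium points. We now show that the absence of pumps is also forced by principles about ordinary equilibrium points.

For a metric space $S$, a continuous map $\pi:S\to X$ and a bounded continuous map $u:S\to E$, put
$$f_{\pi,u}(s,s'):=f(\pi(s),\pi(s'))+u(s')-u(s).$$

**Theorem 15.** *The following assertions are equivalent:*

*(a) $f$ has no pump;*

*(b) for every non-empty complete $S$, all $\pi,u$ as above and every perturbation space $Z$ on $S$, the bifunction $f_{\pi,u}+g$ has a stable equilibrium point for a residual set of $g\in Z$;*

*(c) for every non-empty closed $S\subset\mathbb R$ and all $\pi,u$ as above, there is $\bar s\in S$ with $f_{\pi,u}(\bar s,s)+|s-\bar s|e\notin-K$ for all $s\in S\setminus\{\bar s\}$.*

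*Suppose moreover that $e\in\operatorname{int}K$, $E=\mathbb Re$, $f$ takes its values in $Y$, and $f(\cdot,y_0)$ is locally bounded above for some $y_0$. Then it is enough in (c) to consider homeomorphisms $\pi$ onto closed subsets of $X$.*

PROOF. By transport and composition with $\pi$, a pump of $f_{\pi,u}$ gives a pump of $f$. So (a) implies (b) by Theorem 10. The proof of Corollary 13 shows that (b) implies (c).

Suppose that $f$ has a pump, defined on $[0,\alpha)$. Replace $(w,t)$ by $(w+\tau e,t+\tau)$, where $\tau$ is bounded, continuous and strictly increasing with $\tau_0=0$. Then $t$ is strictly increasing, and so is a homeomorphism onto a closed set $S\subset\mathbb R$. Define $\pi(t_\beta):=x_\beta$ and $u(t_\beta):=-w_\beta$. Inequality (1) becomes
$$f_{\pi,u}(t_\beta,t_{\beta+1})+(t_{\beta+1}-t_\beta)e\le0\qquad(\beta<\alpha),$$
so (c) fails.

Under the additional assumptions we must make $\pi$ a closed embedding. The bifunction $F(x,y):=\min\{s\in\mathbb R:f(x,y)\le se\}$ is real-valued and diagonal null. Call *chain* a continuous family $(x_\beta,c_\beta)\in X\times\mathbb R$, indexed by a countable interval of ordinals, with $F(x_\beta,x_{\beta+1})\le c_{\beta+1}-c_\beta$. A chain on $[\gamma,\mu]$ is a *negative loop* if $x_\mu=x_\gamma$ and $c_\mu<c_\gamma$. The pump defines a chain through $c_\beta e=w_\beta-t_\beta e$, and $c_\beta\to-\infty$ as $\beta\to\alpha$.

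We use the following erasure of loops. Consider a chain which contains no negative loop within $[\gamma,\mu)$. Assume that, for each $\beta\in[\gamma,\mu)$, there is a last index $\ell(\beta)<\mu$ with $x_{\ell(\beta)}=x_\beta$. Starting from $\gamma$, iterate $\beta\mapsto\beta^+:=\ell(\beta)+1$, taking suprema at limit stages, until $\mu$ is reached. The indices below $\mu$ so obtained form a closed subset $J$ of $[\gamma,\mu)$ on which $x$ is injective. Since $c_\beta\le c_{\ell(\beta)}$,
$$F(x_\beta,x_{\beta^+})\le c_{\beta^+}-c_\beta\tag{5}$$
whenever $\beta\in J$ and the chain is defined at $\beta^+$.

*Case 1: some negative loop exists.* Within it, let $\mu$ be the first index at which a negative loop ends, and let $\gamma$ be the start of such a loop. There is no negative loop within $[\gamma,\mu)$. The visits to $x_\gamma$ in $[\gamma,\mu)$ satisfy $c_\beta\ge c_\gamma>c_\mu$, so they do not accumulate at $\mu$. Nor do the visits to any other given point, by continuity of $x$. Hence $\ell$ is defined and the erasure applies.

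By (5) and $F(x_\gamma,x_\mu)=0$, we have $\gamma^+<\mu$. The set $J':=(J\setminus\{\gamma\})\cup\{\mu\}$ is compact, and $x$ is injective on it. Put $\mu^+:=\gamma^+$ and $\kappa:=c_\gamma-c_\mu$. Take $\tau:J'\to[0,\kappa/2]$ continuous and strictly increasing, and define
$$S:=\tau(J'),\qquad\pi(\tau_\beta):=x_\beta,\qquad u(\tau_\beta):=-(c_\beta+\tau_\beta)e.$$
Then $f_{\pi,u}(\tau_\beta,\tau_{\beta^+})\le-|\tau_{\beta^+}-\tau_\beta|e$ for every $\beta\in J'$. For $\beta\ne\mu$ this follows from (5). For $\beta=\mu$, inequality (5) at $\gamma$ bounds the left-hand side by $(-\kappa+\tau_\mu-\tau_{\gamma^+})e$, which suffices. So (c) fails for a closed embedding.

*Case 2: there is no negative loop.* Then no sequence $x_{\beta_n}$ of the pump with $\beta_n\to\alpha$ converges. Otherwise $F(x_{\beta_n},y_0)$ would be bounded above, and returning from $x_{\beta_n}$ to $x_0$ through $y_0$ would close a negative loop for large $n$.

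So the erasure applies on $[0,\alpha)$, and $J$ is cofinal. The map $x$ is continuous, injective and proper on $J$, hence a closed embedding. Restrict the maps $\pi,u$ of the first part of the proof to the closed set $t(J)$. By (5), assertion (c) still fails. □

With some regularity, no change of variable is needed and one space of perturbations suffices. We call $Z$ *full* if the functions $b$ in (Z2) can be chosen so that $\delta(bv)\in Z$ for all $v\in E$. This is automatic when $E=\mathbb Re$.

**Theorem 16.** *Let $e\in\operatorname{int}K$ and let $Z$ be a full perturbation space. Let $f:X\times X\to Y$ be diagonal null, with $f(\cdot,y)$ usc for every $y$ and $f(\cdot,y_0)$ bounded above for some $y_0$. If $E\ne\mathbb Re$, assume also that $X$ has no isolated point and that every $f(x,\cdot)$ is usc. The following assertions are equivalent:*

*(a) $f+g$ has a weak equilibrium point for a dense set of $g\in Z$;*

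*(b) there is no cycle $x_0,\dots,x_n=x_0$ admitting vectors $v_i\in E$ with $f(x_i,x_{i+1})\le v_i$ and $\sum_{i<n}v_i\in-\operatorname{int}K$;*

*(c) $f$ has no pump;*

*(d) $f+g$ has a stable equilibrium point for a residual set of $g\in Z$.*

*When $E=Y$, they are also equivalent to:*

*(e) $\lambda\circ f$ is cyclically antimonotone for some $\lambda\in K^*\setminus\{0\}$.*

PROOF. Theorem 10 gives (c)⇒(d), and (d)⇒(a) is clear.

(b)⇒(c). If there is a pump, Proposition 4 gives one indexed by $\mathbb N$. Choose $M$ with $f(\cdot,y_0)\le Me$ and $f(y_0,x_0)\le Me$. The steps of the cycle $x_0,\dots,x_n,y_0,x_0$ have majorants in $E$ with sum $w_n+(2M-t_n)e$. This sum lies in $-\operatorname{int}K$ for large $n$.

(a)⇒(b). Suppose that a cycle as in (b) exists; necessarily $n\ge2$. We first make $x_0,\dots,x_{n-1}$ distinct. If $E=\mathbb Re$, take $n$ minimal: a repeated point would split the cycle into two shorter ones, one of them with negative sum. Otherwise, add a small multiple of $e$ to each $v_i$, so that $v_i-f(x_i,x_{i+1})\in\operatorname{int}K$ and the sum remains in $-\operatorname{int}K$. Then move the points slightly, one at a time, to distinct positions. Upper semi-continuity in each variable preserves these strict inequalities.

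Let $k:=-\sum_iv_i\in E\cap\operatorname{int}K$, and choose $\kappa>0$ with $4\kappa e\le k/n$. The vectors $v_i+k/n$ have sum $0$, so they can be written $a(x_{i+1})-a(x_i)$ with $a(x_i)\in E$. Put $Tx_i:=x_{i+1}$ and $A:=\{x_0,\dots,x_{n-1},y_0\}$. If $y_0$ is not on the cycle, put $Ty_0:=x_0$ and let $a(y_0)$ be a sufficiently negative multiple of $e$. Then
$$f(z,Tz)\le a(Tz)-a(z)-4\kappa e\qquad(z\in A).$$
After adding a large multiple of $e$ to $a$, we also have $a(A)\subset K$ and $f(\cdot,y_0)\le a(y_0)-4\kappa e$.

Choose $r>0$ such that the balls $B(z,r)$, $z\in A$, are disjoint and $f(x,Tz)\le f(z,Tz)+\kappa e$ for $x\in B(z,r)$. Choose $\eta>0$ with $\eta a(z)\le\kappa e$ for all $z\in A$. Let $b_z$ be the corresponding functions in (Z2), chosen according to fullness, and put
$$u:=-\sum_{z\in A}b_z\,a(z).$$
Then $\delta u\in Z$. Moreover $u(z)\le-a(z)+\kappa e$, $u\ge-a(z)$ on $B(z,r)$, and $u=0$ outside the balls. Consequently
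$$(f+\delta u)(x,Tz)\le-2\kappa e\quad\text{if }x\in B(z,r),$$
$$(f+\delta u)(x,y_0)\le-3\kappa e\quad\text{if }x\text{ lies in none of the balls}.$$
So no bifunction sufficiently close to $f+\delta u$ in the uniform norm has a weak equilibrium point. This contradicts (a).

Finally let $E=Y$, and let $\Sigma$ be the set of sums of $f$ along cycles. Assertion (b) says that $\Sigma$ misses $-\operatorname{int}K$, so (e) implies (b).

Conversely, suppose that the convex hull of $\Sigma$ meets $-\operatorname{int}K$. Then $\sum_jm_js_j\in-\operatorname{int}K$ for some $s_j\in\Sigma$ and positive integers $m_j$. Run $Nm_j$ times through the $j$-th cycle, and link the base points by one fixed cycle. For large $N$ the total sum is in $-\operatorname{int}K$, so (b) fails. Hence, under (b), the Hahn-Banach theorem separates the convex hull of $\Sigma$ from $-\operatorname{int}K$. The separating functional satisfies (e). □

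**Remark 17.** The passage from $Z$ to $Z_0$ in Corollary 12 cannot be avoided. Let $Y=\mathbb R$, and let $Z$ satisfy the Finet-Quarta assumptions and consist of diagonal null bifunctions. If $g\in Z\setminus Z_0$, then $g$ or $-g$ has a cycle with negative sum. The proof of (a)⇒(b) then gives a ball of $Z$ in which no bifunction has an equilibrium point. For such spaces, density in $Z$ therefore holds for $f=0$ exactly when $Z=Z_0$.

Theorem 16 does not extend to cones with empty interior. For these, lower boundedness alone can suffice, provided that all directions of perturbation are available.

**Theorem 18.** *Assume $\operatorname{int}K=\emptyset$ and $E=Y$. Let $Z$ be a full perturbation space whose elements are bounded below. If $f(\bar x,\cdot)$ is bounded below, then $\bar x$ is a strong equilibrium point of $f+g$ for all $g$ in a dense $G_\delta$ subset of $Z$.*

PROOF. Let $O_n$ be the set of $g\in Z$ for which there is $\rho>0$ such that
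$$(f+g)(\bar x,y)\notin-K+B_Y(0,\rho)\quad\text{whenever }d(\bar x,y)\ge1/n.$$
It is open by (Z1), and every $g\in\bigcap_nO_n$ has the required property. We show that $O_n$ is dense.

Let $g\in Z$, and let $m$ be a lower bound of $(f+g)(\bar x,\cdot)$. By fullness and rescaling, there is $b$ with $b(\bar x)=1$, $b=0$ off $B(\bar x,1/n)$, and $\delta(bv)\in Z$ for all $v\in Y$. The linear map $v\mapsto\delta(bv)$ has closed graph by (Z1), so it is continuous.

As $\operatorname{int}K=\emptyset$, there are arbitrarily small $v$ with $m+v\notin-K$. For $d(\bar x,y)\ge1/n$ we have $(f+g-\delta(bv))(\bar x,y)\ge m+v$. Hence $g-\delta(bv)\in O_n$, with $\rho=\operatorname{dist}(m+v,-K)$. □

Such spaces $Z$ exist whenever $Y=K-K$, for instance for the usual cones of $c_0$ and of $\ell_p$, $1\le p<\infty$. One can take the order bounded bifunctions $\delta u$, with $u:X\to Y$ bounded and Lipschitz, normed by $\|\delta u\|_\infty+\operatorname{Lip}u+\inf\{\|k\|:\delta u\le k\}$.
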